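\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\err}{\mathsf{err}}

\title{The Price of Exact and Stable Minimax Equilibrium\\ in Multi-Generator Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many generators and discriminators a GAN needs in order to have an exact minimax equilibrium, and whether alternating gradient descent converges to it. Earlier bounds for multi-generator architectures concern approximate equilibria, and an exact one may fail to exist at every finite size. We allow a random regularizer of magnitude $\epsilon$, drawn without looking at the payoff. For every bounded analytic payoff with $g$ generator parameters and $t$ discriminator parameters, we show that $\widetilde\cO(gt/\epsilon^2)$ networks then make the minimax gap exactly zero with high probability. No convexity, concavity or expressive power is assumed. We also show that every such regularizer needs $\widetilde\Omega(gt/\epsilon^2)$ networks, so the bound is tight in all three parameters up to logarithms. Finally, almost surely there is a threshold such that plain alternating gradient descent converges exponentially from every initialization whose gap is below it. This holds for any ratio of learning rates, and the threshold does not depend on the number of networks or on the (small) step size.
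\end{abstract}

\section{Introduction}

Generative Adversarial Nets (GANs) learn a distribution through a zero-sum game between a generator and a discriminator~\cite{goodfellow}. Both players are neural networks, so the payoff is neither convex nor concave. The minimax and maximin values can differ, and then the game has no equilibrium for training to approach~\cite{farnia}.

One response is to change the architecture. Arora et al.~\cite{arora} showed that mixtures of $\widetilde\cO(1/\epsilon^2)$ networks contain an $\epsilon$-approximate equilibrium, with a further factor for the number of parameters. Zhang et al.~\cite{zhang} introduced the Stackelberg GAN and reduced the count to $\widetilde\cO(1/\epsilon)$ when the payoff is concave in the discriminator. Their goal was a universal architecture that makes training stable, and they used the minimax gap as a proxy for the difficulty of alternating gradient descent. This leaves two questions. How large must a universal architecture be in order to \emph{close} the gap when both players are nonconvex? And does a small gap really make alternating gradient descent converge?

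Without regularization, no finite size closes the gap, even with one parameter per player (Section~\ref{sec:examples}). We therefore allow each network to pay a small regularization term, chosen without knowledge of the data or the loss. In this model we answer both questions.

\medskip
\noindent\textbf{Our Contributions.} Let $g$ and $t$ be the numbers of parameters of one generator and of one discriminator.
\begin{itemize}
\item We construct a random regularizer of magnitude $\epsilon$ under which $\widetilde\cO(gt/\epsilon^2)$ generators and discriminators have minimax gap exactly zero (Theorem~\ref{thm:upper}). The result covers all bounded analytic payoffs. With a little weight noise it covers all bounded Lipschitz payoffs (Corollary~\ref{cor:lip}).

\textit{Differences from prior work.} The sampling argument of~\cite{arora} and the Shapley--Folkman argument of~\cite{zhang} round a mixed equilibrium to a small mixture, which leaves an error. We bound the support of the mixed equilibrium itself.

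\item We prove that no regularizer chosen independently of the payoff does better, up to logarithmic factors (Theorem~\ref{thm:lower}). An approximate equilibrium needs only $\widetilde\cO((g+t)/\epsilon^2)$ networks. Exactness thus replaces the sum of the dimensions by their product.

\item We prove that in the regularized game a small gap implies exponential convergence of alternating gradient descent (Theorem~\ref{thm:stable}). The method uses no extragradient step, no averaging and no separation of time scales, and it need not know the size of the equilibrium.
\end{itemize}

\section{Regularized Multi-Generator GAN}

\noindent\textbf{Notations.} Let $\T=\R/2\pi\mathbb Z$. A generator has parameter $\gamma\in\T^g$ and a discriminator has parameter $\theta\in\T^t$. This includes networks with bounded weights, since a weight in $[-w,w]$ can be written as $w\sin x$. A probability measure placed in an argument of a payoff means integration in that argument. We write $I$ and $J$ for the numbers of generators and discriminators. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The symbols $\widetilde\cO,\widetilde\Omega$ hide logarithms of $g,t,1/\epsilon$ and of the parameter $1/\rho$ below.

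\subsection{Model Setup}

\noindent\textbf{Preliminaries.} The payoff of a GAN with loss $f$ is
\[
\phi(\gamma;\theta)=\E_{\mathbf x\sim\mathcal P_d}f(D_\theta(\mathbf x))+\E_{\mathbf z\sim\mathcal P_z}f(1-D_\theta(G_\gamma(\mathbf z))).
\]
We use only its regularity. For $\rho\in(0,1]$, let $\cA_\rho$ be the class of real functions on $\T^{g+t}$ that extend holomorphically, with modulus at most $1$, to the region where every coordinate has imaginary part in $(-\rho,\rho)$. If the activations and the loss are analytic and the inputs are bounded, then a multiple of $\phi$ lies in some $\cA_\rho$. Our size bound depends on $\rho$ only through
\[
\ell:=\log\big(2(g+t)/\rho\big).
\]

\noindent\textbf{The architecture.} A \emph{universal regularizer of magnitude $\epsilon$} is a pair $R=(R_1,R_2)$ of random continuous functions on $\T^g$ and $\T^t$ whose law does not depend on $\phi$ and which satisfies $\E\|R\|\le\epsilon$. Here $\|R\|:=\|R_1\|_\infty+\|R_2\|_\infty$ and $\epsilon\in(0,1]$. It is drawn once, before training. The regularized payoff is
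\[
\psi(\gamma;\theta):=\phi(\gamma;\theta)-R_1(\gamma)+R_2(\theta).
\]
A \emph{configuration} $z=(a,\gamma_1,\dots,\gamma_I,b,\theta_1,\dots,\theta_J)$ consists of the networks and two probability vectors $a,b$ of trainable weights, as in MIX+GAN~\cite{arora}. It represents $\mu=\sum_ia_i\delta_{\gamma_i}$ and $\nu=\sum_jb_j\delta_{\theta_j}$. The objective and its two values are
\[
\Psi(z):=\sum_{i,j}a_ib_j\psi(\gamma_i;\theta_j),\qquad
w^*:=\min_{a,\gamma}\max_{b,\theta}\Psi,\qquad q^*:=\max_{b,\theta}\min_{a,\gamma}\Psi .
\]
For any probability measures $\mu,\nu$, put
\[
\gap(\mu,\nu):=\max_\theta\psi(\mu;\theta)-\min_\gamma\psi(\gamma;\nu)\ge0 .
\]
The minimax gap $w^*-q^*$ is the minimum of $\gap$ over configurations. An \emph{equilibrium} is a pair with $\gap=0$. Measured with the original payoff $\phi$, an equilibrium has gap at most $2\|R\|$.

\medskip
\noindent\textbf{How is the regularizer drawn?} For a dimension $d$, set $r=\rho/(2\sqrt d)$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes outside $[-r,r]$, equals $1$ for $|u|\le(1-\frac1{2d})r$, and has $|\chi'|\le4d/r$. Define
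\[
\kappa(s):=\frac1{2r}\int\frac{\chi(u)\chi(u+s)}{1-u(u+s)/\rho^2}\,du .
\]
This smooth function is supported in $[-1,1]$, and we view it as a function on $\T$. Let $\xi_d$ be the centered Gaussian field on $\T^d$ with covariance $\prod_j\kappa(x_j-x_j')$. Lemma~\ref{lem:field} shows that it exists, is smooth, and satisfies $\E\|\xi_d\|_\infty\le C_1\sqrt{d\ell}$ for $d\in\{g,t\}$. With two independent fields, we take
\begin{equation}\label{eq:reg}
R_1=\sigma_1\xi_g,\quad R_2=\sigma_2\xi_t,\qquad
\sigma_1=\frac{\epsilon}{2C_1\sqrt{g\ell}},\quad\sigma_2=\frac{\epsilon}{2C_1\sqrt{t\ell}} .
\end{equation}
This is a universal regularizer of magnitude $\epsilon$.

\section{Analysis of the Regularized GAN}

This section states the results and compares them with prior work. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Minimax Duality Gap}

\begin{theorem}\label{thm:upper}
Let $\phi\in\cA_\rho$ and let $R$ be given by \eqref{eq:reg}. Almost surely $\psi$ has a unique equilibrium $(\mu^*,\nu^*)$. The sizes $I^*,J^*$ of its supports satisfy
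\[
\Pr[I^*+J^*>k]\le12e^{-k/4}\qquad\text{for every integer }k\ge C\,\frac{gt\,\ell^2}{\epsilon^2}.
\]
In particular, with probability at least $1-12e^{-k/4}$ we have $w^*=q^*$ for all $I,J\ge k$.
\end{theorem}

\begin{remark}
Suppose the weights are fixed and equal, as in~\cite{zhang}. Round the weights of $\mu^*,\nu^*$ to multiples of $1/I,1/J$ and repeat networks accordingly. This gives a gap of at most $\|\psi\|_\infty(I^*/I+J^*/J)$. So the regularized game has the rate $1/I$ of~\cite{zhang} when $J=I$, without concavity.
\end{remark}

Weight noise extends the theorem to Lipschitz payoffs, the setting of~\cite{arora}, and so to ReLU networks.

\begin{corollary}\label{cor:lip}
Let $\phi_0$ be $L$-Lipschitz with $L\ge1$ and $|\phi_0|\le1/2$. Let $\phi$ be its average under Gaussian noise of standard deviation $\epsilon/(L\sqrt{g+t})$ in each parameter. With probability at least $0.99$, the regularized game has an equilibrium with $\cO\big(gt\,\epsilon^{-2}\log^2(L(g+t)/\epsilon)\big)$ networks. Its gap for $\phi_0$ is at most $2\epsilon+2\|R\|$.
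\end{corollary}

\subsection{Optimality of the Number of Networks}

The lower bound allows any universal regularizer. It need not be Gaussian or smooth, and $R_1,R_2$ may be dependent.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/200$, $\rho\le1/(3(g+t))$ and $\min\{g,t\}\ge C\log(gt/\epsilon)$. For every universal regularizer of magnitude $\epsilon$ there is $\phi\in\cA_\rho$ with the following property. With probability at least $1/2$, in every equilibrium one of the two supports has more than
\[
\frac{c\,gt}{\epsilon^2\log(gt/\epsilon)}
\]
points. If $t\ge g$, this holds for the support of the generators.
\end{theorem}

\noindent\textbf{Related Work.} Sparse approximate strategies go back to Alth\"ofer~\cite{althofer} and to Lipton and Young~\cite{lipton}. Their sampling argument reaches gap $\epsilon$ with $\widetilde\cO(t/\epsilon^2)$ generators and $\widetilde\cO(g/\epsilon^2)$ discriminators; see~\cite{arora,gidel} for the case of networks. Theorem~\ref{thm:lower} uses random sign matrices, as is usual for such lower bounds, but it must exceed these counts. It does so by finding many networks on which the regularizer varies much less than $\epsilon$. Exact equilibria of bounded support are classical for payoffs of finite rank~\cite{stein}, and the bound is then the rank, which is typically infinite for a GAN. Smoothed analyses of finite games perturb every entry of the payoff matrix~\cite{anagnostides,boodaghians}. That kind of noise can force large supports~\cite{boodaghians}.

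The closest ancestor of Theorem~\ref{thm:upper} is Tsirelson's work~\cite{tsirelson} on the projection of a Gaussian vector onto a convex set, where the Gaussian width controls the dimension of the face that is hit; see also~\cite{vitale}. We adapt that change of variables to games through Minty's parametrization of a monotone operator~\cite{minty}. A bound in terms of the kernel norm of $\phi$ could be exponential in $g+t$. The polynomial bound comes from Lemma~\ref{lem:interp}, which pays only for the networks in the support.

\subsection{Stability of Alternating Gradient Descent}

Fix relative learning rates $\alpha_1,\beta_1,\alpha_2,\beta_2>0$ and a step size $\eta$. In each round the generators move first and the discriminators respond to the new mixture $\mu^+$:
\begin{equation}\label{eq:gda}
\begin{aligned}
a_i^+&\propto a_i\,e^{-\eta\alpha_1\psi(\gamma_i;\nu)},&\gamma_i^+&=\gamma_i-\eta\beta_1\nabla_\gamma\psi(\gamma_i;\nu),\\
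b_j^+&\propto b_j\,e^{\eta\alpha_2\psi(\mu^+;\theta_j)},&\theta_j^+&=\theta_j+\eta\beta_2\nabla_\theta\psi(\mu^+;\theta_j).
\end{aligned}
\end{equation}
Each network takes a gradient step on its own loss, and the weights take an exponentiated gradient step. This is the alternating form of the dynamics used for mixtures of GANs in~\cite{domingo}.

\begin{theorem}\label{thm:stable}
In the setting of Theorem~\ref{thm:upper}, the following holds almost surely. For all $\alpha_1,\beta_1,\alpha_2,\beta_2>0$ there are $\delta,\eta_0,c,C>0$, depending only on $\psi$ and these rates, such that for all $I,J$ and all $\eta\in(0,\eta_0]$ the iterates of \eqref{eq:gda} satisfy
\[
\gap(\mu_0,\nu_0)\le\delta\quad\Longrightarrow\quad\gap(\mu_n,\nu_n)\le C(1-c\eta)^n\quad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{remark}
The hypothesis holds on a nonempty open set of configurations once $I\ge I^*$ and $J\ge J^*$. Some hypothesis on the initialization is unavoidable, because the problem contains nonconvex minimization. Any method that finds approximate equilibria, such as the oracle method of~\cite{agarwal}, can supply the starting point. We do not prove polynomial bounds on $1/\delta$ or $1/c$.
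\end{remark}

\noindent\textbf{Related Work.} Wang and Chizat~\cite{wc1} proved a result of this form for an implicit proximal method, assuming a unique, finitely supported and nondegenerate equilibrium. Their proof gives a threshold of order at most $\eta^{17/4}$ and a rate of order $\eta^2$. They note that no guarantee was known for the explicit method, and that it does not always converge. In~\cite{wc2} they give a spectral criterion for local convergence when $I^*$ and $J^*$ are known. They observe it in all their random experiments and suggest that it is generic. Lemmas~\ref{lem:resonance} and~\ref{lem:reduced} prove that it holds almost surely for every regularized analytic payoff. To allow arbitrary $I$ and $J$ we track the masses, means and variances of clusters, a device from~\cite{chizat,wc1}.

\section{Architecture, Regularization and Instability}\label{sec:examples}

Three observations explain the ingredients of the model.

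\medskip
\noindent\textbf{One nonconcave discriminator does not close the gap.} Take $\phi=\frac14\cos(\gamma-\theta)$ on $\T\times\T$ and $J=1$. The generators can answer $\theta$ with $\theta+\pi$, so $q^*\le-\frac14+\|R\|$. Every $\phi(\mu;\cdot)$ has mean zero, so $w^*\ge-\|R\|$. The gap is at least $\frac14-2\|R\|$ for every $I$.

\medskip
\noindent\textbf{Without a regularizer, no finite size closes the gap.} Take $\phi$ proportional to $e^{\cos(\gamma-\theta)}$. Uniform play shows that the mixed value is the mean of $\phi$. If $\mu$ is optimal, then $\phi(\mu;\cdot)$ never exceeds its own mean and so is constant. All Fourier coefficients of $e^{\cos}$ are positive, so $\mu$ is the uniform measure on the circle. Hence $w^*>q^*$ for all finite $I,J$.

\medskip
\noindent\textbf{Training only the weights does not give stability.} With the networks frozen at their equilibrium positions, the small-step limit of \eqref{eq:gda} is the replicator dynamics of a matrix game, which is recurrent~\cite{mertikopoulos}. In Theorem~\ref{thm:stable}, every oscillation of the weights displaces some network from a strict optimum of its loss, and this damps the oscillation.

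\section{Conclusions}

With a universal regularizer of magnitude $\epsilon$, the number of networks needed for an exact minimax equilibrium is $gt/\epsilon^2$ up to logarithms. At that size and above, a small gap is enough for alternating gradient descent to converge exponentially. Two questions remain. One is to quantify the threshold and the rate in Theorem~\ref{thm:stable}. The other is to replace our Gaussian field, which is an infinite series, by a regularizer that is cheap to evaluate.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lip}: Minimax Duality Gap}

\noindent\textbf{Theorem~\ref{thm:upper} (restated).} \emph{The equilibrium is almost surely unique, and $\Pr[I^*+J^*>k]\le12e^{-k/4}$ for $k\ge Cgt\ell^2/\epsilon^2$.}

\medskip
We first bound the support in every finite subgame, with a bound that does not depend on the size of the subgame. We then pass to the limit.

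Let $\chi_d(x)=\prod_j\chi(x_j)$, and write $r_d$ for the radius $r$ used in dimension $d$. Define a feature map $F_d:\T^d\to L^2(\T^d\times\mathbb N^d)$ by
\[
F_d(x)(y,\alpha):=(2r_d)^{-d/2}\,\chi_d(x-y)\,\big((x-y)/\rho\big)^\alpha ,
\]
where $\alpha$ is a multi-index and $x-y$ is represented in $[-\pi,\pi)^d$.

\begin{lemma}\label{lem:field}
The field $\xi_d$ exists and has covariance $\langle F_d(x),F_d(x')\rangle$. It is a Fourier series that converges in $C^\infty$, with independent Gaussian coefficients of positive variance. Moreover $\E\|\xi_d\|_\infty\le C_1\sqrt{d\log(2d/\rho)}$.
\end{lemma}

\begin{proof}
Summing geometric series gives $\langle F_d(x),F_d(x')\rangle=\prod_j\kappa(x_j-x_j')$. The $n$-th Fourier coefficient of $\kappa$ is a positive multiple of $\sum_{j\ge0}|\int\chi(u)(u/\rho)^je^{-inu}du|^2$. It is positive, because a nonzero continuous function with compact support has a nonzero moment. It decays faster than any power of $n$, because $\kappa$ is smooth. This gives the Fourier series.

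The variance is $\kappa(0)^d\le(1-\frac1{4d})^{-d}\le\frac43$. Differentiating the features gives $\|\partial_jF_d\|^2\le C(d^2/r^2+\rho^{-2})\le Cd^3/\rho^2$. So $\T^d$ is covered by $(1+Cd^{5/2}/(\rho s))^d$ balls of radius $s$ in the metric $\|F_d(x)-F_d(x')\|$, whose diameter is at most $3$. Dudley's bound (Lemma~\ref{lem:gauss}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\phi\in\cA_\rho$, and let $S\subset\T^g$ and $S'\subset\T^t$ be finite. There is an operator $A$ of Hilbert--Schmidt norm at most $4\sqrt{|S||S'|}$ such that $\phi(\gamma;\theta)=\langle F_g(\gamma),AF_t(\theta)\rangle$ on $S\times S'$.
\end{lemma}

\begin{proof}
Expand $\phi$ around a real point $(y,y')$:
\[
\phi(\gamma;\theta)=\sum_{\alpha,\beta}\phi_{\alpha\beta}(y,y')\big((\gamma-y)/\rho\big)^\alpha\big((\theta-y')/\rho\big)^\beta .
\]
Parseval's identity on polydiscs whose radius increases to $\rho$ gives $\sum_{\alpha,\beta}\phi_{\alpha\beta}(y,y')^2\le1$. Put
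\[
v=(2r_g)^g(2r_t)^t,\qquad v'=\int\chi_g\int\chi_t,\qquad B=\big(S+[-r_g,r_g]^g\big)\times\big(S'+[-r_t,r_t]^t\big).
\]
Since $(1-\frac1{2d})^d\ge\frac12$, we have $v'\ge v/4$. Multiply the expansion by $\chi_g(\gamma-y)\chi_t(\theta-y')$ and integrate over $(y,y')\in B$. For $(\gamma,\theta)\in S\times S'$ the left side becomes $v'\phi(\gamma;\theta)$. So we may take for $A$ the operator with kernel $(\sqrt v/v')\,\phi_{\alpha\beta}(y,y')\mathbf 1_B(y,y')$. The volume of $B$ is at most $|S||S'|v$. Hence $\|A\|_{\rm HS}^2\le|S||S'|(v/v')^2\le16|S||S'|$.
\end{proof}

The lemma needs no separation between the points. This is what allows arbitrarily fine subgames in the next step.

\begin{lemma}\label{lem:finite}
Restrict $\psi$ to fixed finite sets $X\subset\T^g$ and $Y\subset\T^t$. If $m\ge Cgt\ell^2/\epsilon^2$, then the probability that this game has an equilibrium with exactly $m+2$ atoms in total is at most $2e^{-m/4}$.
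\end{lemma}

\begin{proof}
View $R$ as a Gaussian vector in $\R^X\times\R^Y$. Its covariance $\Sigma$ is positive definite, since all Fourier variances are positive. Write $\|p\|_\Sigma^2=p^\top\Sigma p$. Let $\Delta$ be the product of the two simplices and let $K=(\phi(\gamma;\theta))_{X\times Y}$. Define the skew-symmetric map $M(a,b)=(-Kb,K^\top a)$. A point $p\in\Delta$ is an equilibrium if and only if $Mp+R$ belongs to the normal cone
\[
N(p)=\{v:\langle v,p'-p\rangle\le0\text{ for all }p'\in\Delta\}.
\]
The points with $m+2$ atoms form the relatively open faces $\cF$ of dimension $m$. On such a face, with direction space $T$, the normal cone is a fixed cone $N_\cF\subset T^\perp$.

\emph{Step 1: a determinant bound.} Let $M_T$ and $\Sigma_T$ be the restrictions to $T$ of the bilinear forms $M$ and $\Sigma$. Let $S,S'$ be the supports on $\cF$, so that $|S|+|S'|=m+2$. Choose a $\Sigma$-orthonormal basis of $T$ by choosing one for each player. The map $a\mapsto\sigma_1\sum_\gamma a_\gamma F_g(\gamma)$ is an isometry for $\|\cdot\|_\Sigma$, and so is its analogue for $b$. By Lemma~\ref{lem:interp}, the matrix of $M_T$ in this basis has Frobenius norm at most
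\[
\frac{4\sqrt{2|S||S'|}}{\sigma_1\sigma_2}\le\frac{9m}{\sigma_1\sigma_2}.
\]
By the AM--GM inequality for its squared singular values, its determinant is at most $\lambda^m$ in absolute value, where $\lambda=9\sqrt m/(\sigma_1\sigma_2)$. Put $\tau=e\lambda$. A real skew-symmetric matrix has imaginary eigenvalues, so $|\det(\tau\Sigma_T-M_T)|\ge\tau^m$ in the same basis. Therefore, in every basis,
\begin{equation}\label{eq:det}
|\det M_T|\le e^{-m}\,|\det(\tau\Sigma_T-M_T)| .
\end{equation}

\emph{Step 2: localization.} We have $\E\max_{p\in\Delta}\langle R,p\rangle\le\epsilon$. By Sudakov's bound, $\Delta$ is covered by at most $e^{m/4}$ balls of $\|\cdot\|_\Sigma$-radius $s=C_2\epsilon/\sqrt m$ with centers in $\Delta$. By \eqref{eq:reg}, $\tau\epsilon=36eC_1^2\,\ell\sqrt{mgt}/\epsilon$. If the constant in the hypothesis is large enough, then
\[
\tau\epsilon\le m/16,\qquad\tau^2s^2\le m/256 .
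\]
Fix one ball, with center $p_0$, and let $D$ be its intersection with $\Delta$. The variable $Z=\max_{p\in D}\tau\langle R,p-p_0\rangle$ has mean at most $m/16$. Gaussian concentration gives $\Pr[Z>m/8]\le e^{-m/2}$.

\emph{Step 3: comparison of two maps.} For $p\in\Delta$ and $v\in N(p)$, let
\[
H_0(p,v)=v-Mp,\qquad H_1(p,v)=v-Mp+\tau\Sigma(p-p_0).
\]
The map $H_1$ is injective on the set of all such pairs. Indeed, if $H_1(p,v)=H_1(p',v')$, then pairing the difference with $p-p'$ gives $\langle v-v',p-p'\rangle+\tau\|p-p'\|_\Sigma^2=0$. Both terms are nonnegative, so $p=p'$ and then $v=v'$.

Let $G_\cF$ be the set of $(p,v)\in(\cF\cap D)\times N_\cF$ with $\tau\langle H_0(p,v),p-p_0\rangle\le m/8$. If $Z\le m/8$ and $\cF\cap D$ contains an equilibrium, then $R\in H_0(G_\cF)$. On $G_\cF$, the density $\mathfrak n$ of $R$ satisfies
\[
\mathfrak n(H_0)=\mathfrak n(H_1)\exp\Big(\tau\langle H_0,p-p_0\rangle+\tfrac{\tau^2}2\|p-p_0\|_\Sigma^2\Big)\le e^{m/4}\,\mathfrak n(H_1).
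\]
Both maps are affine and block triangular with respect to $T\oplus T^\perp$. Their Jacobians are $|\det M_T|$ and $|\det(\tau\Sigma_T-M_T)|$, computed in a Euclidean orthonormal basis. By \eqref{eq:det},
\[
\Pr[R\in H_0(G_\cF)]=\int_{G_\cF}\mathfrak n(H_0)\,|\det M_T|\le e^{-3m/4}\Pr[R\in H_1(G_\cF)].
\]
The sets $H_1(G_\cF)$ are pairwise disjoint. So the sum over all faces of dimension $m$ is at most $e^{-3m/4}$. A union bound over the balls gives $e^{m/4}(e^{-m/2}+e^{-3m/4})\le2e^{-m/4}$.
\end{proof}

Uniqueness and stability also need a routine transversality statement, in the manner of~\cite{harsanyi}. Call a configuration \emph{reduced} if its weights are positive, its generators are distinct and its discriminators are distinct. Let
\[
V(z)=(-\nabla_{a,\gamma}\Psi,\ \nabla_{b,\theta}\Psi),
\]
where the gradients in $a$ and $b$ are projected onto the vectors of sum zero. A configuration that represents an equilibrium is a zero of $V$.

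\begin{lemma}\label{lem:nondeg}
Fix $I,J$ and a deterministic $\sigma$-compact null set $\cN$ of reduced configurations. Almost surely, every reduced configuration $z$ that represents an equilibrium $(\mu,\nu)$ satisfies the following.
\begin{itemize}
\item[(i)] The $\gamma_i$ are the only minimizers of $\psi(\cdot;\nu)$, and the $\theta_j$ are the only maximizers of $\psi(\mu;\cdot)$.
\item[(ii)] The Hessians of these functions at these points are nonsingular.
\item[(iii)] $DV(z)$ is invertible and $z\notin\cN$.
\end{itemize}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sard} three times. The system $V(z)=0$ has as many equations as unknowns. The regularizer enters through the differences $R_1(\gamma_i)-R_1(\gamma_1)$, the vectors $a_i\nabla R_1(\gamma_i)$, and their analogues for $R_2$. Values and derivatives at distinct points can be prescribed freely, so (iii) follows.

Write $U=\psi(\cdot;\nu)$. For (i), add an unknown $\gamma'\notin\{\gamma_i\}$ and the equations $U(\gamma')=U(\gamma_1)$ and $\nabla U(\gamma')=0$. For (ii), add an unknown unit vector $u$ and the equations $\nabla^2U(\gamma_i)u=0$. In both cases the dependence on $R$ is still onto, and there is one more equation than there are unknowns. So there is almost surely no solution. The discriminators are handled in the same way.
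\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take increasing finite sets $X_n,Y_n$ with dense unions. Each finite game has an equilibrium. By Lemma~\ref{lem:finite}, after enlarging $C$, it has one with at most $k$ atoms except with probability $\sum_{m\ge k-1}2e^{-m/4}\le12e^{-k/4}$. By Fatou's lemma, with probability at least $1-12e^{-k/4}$ this happens for infinitely many $n$. A weak limit point of these equilibria has at most $k$ atoms. It is an equilibrium of $\psi$, by continuity and density.

Letting $k\to\infty$, there is almost surely an equilibrium $(\mu^*,\nu^*)$ with finite supports. Its reduced configuration $z^*$ satisfies Lemma~\ref{lem:nondeg}, since there are only countably many pairs $(I,J)$. Let $(\mu,\nu)$ be any equilibrium. The game is zero-sum, so $(\mu,\nu^*)$ is an equilibrium too. By (i), $\mu=\sum_ia_i\delta_{\gamma_i^*}$ for some $a$. Replacing $a^*$ by $a$ in $z^*$ therefore gives another zero of $V$. Since $V$ is affine in $a$ and $DV(z^*)$ is invertible, $a=a^*$. In the same way $\nu=\nu^*$.
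\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The Lipschitz bound gives $\|\phi-\phi_0\|_\infty\le\epsilon$. By Lemma~\ref{lem:smooth}, $\phi\in\cA_\rho$ with $\rho=\epsilon/(L(g+t))$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Optimality of the Number of Networks}

\noindent\textbf{Theorem~\ref{thm:lower} (restated).} \emph{In the stated range of parameters, every universal regularizer needs more than $c\,gt/(\epsilon^2\log(gt/\epsilon))$ networks for some $\phi\in\cA_\rho$, with probability at least $1/2$.}

\medskip
The first lemma finds, without seeing the regularizer, a set on which its largest values are nearly equal.

\begin{lemma}\label{lem:flat}
Let $f$ be a random function on a set of $2^d$ points with $\E(\max f-\min f)\le2\epsilon$, and let $n\ge1$ be an integer with $20n\le2^d$. There is a random subset of at least $n$ points, independent of $f$, with the following property. With probability at least $0.9$, the $n$ largest values of $f$ on it differ by at most $80\epsilon\log_2(20n)/d$.
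\end{lemma}

\begin{proof}
Let $q=\lfloor d/\log_2(20n)\rfloor\ge d/(2\log_2(20n))$. Order the points uniformly at random. For $0\le j\le q$, let $X_j$ be the first $(20n)^j$ points and let $m_j=\max_{X_j}f$. Our subset is $X_j$, with $j$ uniform in $\{1,\dots,q\}$.

The increments $m_j-m_{j-1}$ are nonnegative and telescope, so $\E(m_j-m_{j-1})\le2\epsilon/q$. Hence $m_j-m_{j-1}\le40\epsilon/q$ with probability at least $0.95$. Given $f$, $j$ and $X_j$, each point of $X_j$ lies in $X_{j-1}$ with probability $1/(20n)$. Break ties in a fixed way. With probability at least $0.95$, none of the top $n$ points of $X_j$ lies in $X_{j-1}$. Their values then lie in $[m_{j-1},m_j]$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $a$ be a probability vector with $s$ entries, let $e_1,\dots,e_s$ be independent uniform signs, and let $1\le u\le s$ be an integer. Then $\Pr\big[\sum_ia_ie_i\ge\frac13\sqrt{u/s}\big]\ge e^{-3u}$.
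\end{lemma}

\begin{proof}
Split the indices into $u$ blocks of size at most $2s/u$. The signed sum over a block $B$ has second moment $\|a_B\|_2^2$ and fourth moment at most $3\|a_B\|_2^4$. By the Paley--Zygmund inequality and symmetry, with probability at least $3/32>e^{-3}$ it is at least $\frac12\|a_B\|_2\ge\frac13\sqrt{u/s}\,\|a_B\|_1$. The blocks are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By exchanging the players we may assume $t\ge g$. Put
\[
\Lambda=\log\frac{gt}\epsilon,\quad s=\Big\lfloor\frac{c\,gt}{\epsilon^2\Lambda}\Big\rfloor,\quad u=\Big\lceil\frac{\Lambda t}g\Big\rceil,\quad n_1=\lceil e^{3\Lambda}\rceil,\quad n_2=\lceil e^{10u}\rceil .
\]
The constant $c\le1$ is fixed at the end. We then take $C$ so large that $g\ge C\Lambda$ implies $u\le s$, $20n_1\le2^g$ and $20n_2\le2^t$. We build a random payoff, independent of $R$.

\emph{Step 1: the payoff.} Let $X=\{0,\pi\}^g$ and $Y=\{0,\pi\}^t$. Let $Q_v$ denote the cube $[-v,v]^d$ in the relevant dimension. Let $(\zeta,\zeta')\in\R^{g+t}$ have independent centered Gaussian coordinates of variance $1/(8(g+t))$. It leaves $Q_{1/2}$ with probability at most $\delta_0:=2(g+t)e^{-(g+t)}\le\epsilon/g$. For $x\in X$ define
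\[
f_1(x)=\max_{\gamma\in x+Q_1}\widetilde R_1(\gamma),\qquad\widetilde R_1(\gamma)=R_1(\gamma)-\tfrac14\Pr[\gamma+\zeta\notin x+Q_{1/2}]\quad(\gamma\in x+Q_1).
\]
Define $\widetilde R_2$ and $f_2$ on the discriminator side in the same way. Then $\max f_i-\min f_i\le2\|R_i\|_\infty$.

Choose $X'\subset X$ and $Y'\subset Y$ by Lemma~\ref{lem:flat}, with $n=n_1$ and $n=n_2$, independently of $R$. Let $A\in\{\pm1\}^{X\times Y}$ have independent uniform entries. With $x(\gamma)$ and $y(\theta)$ the nearest points of $X$ and $Y$, set
\[
\phi_0(\gamma;\theta)=\tfrac1{20}A_{x(\gamma),y(\theta)}+\tfrac14\mathbf 1[\gamma\notin X'+Q_{1/2}]-\tfrac14\mathbf 1[\theta\notin Y'+Q_{1/2}],
\]
and $\phi(\gamma;\theta)=\E_{\zeta,\zeta'}\,\phi_0(\gamma+\zeta;\theta+\zeta')$. By Lemma~\ref{lem:smooth}, $\phi\in\cA_\rho$. Since $3/2<\pi/2$, for $x\in X'$, $y\in Y'$, $\gamma\in x+Q_1$ and $\theta\in y+Q_1$ we have
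\begin{equation}\label{eq:embed}
\big|\psi(\gamma;\theta)-\big(\tfrac1{20}A_{xy}-\widetilde R_1(\gamma)+\widetilde R_2(\theta)\big)\big|\le\delta_0 .
\end{equation}

\emph{Step 2: four likely events.} Let $X''$ be the top $n_1$ points of $X'$ for $f_1$, and $Y''$ the top $n_2$ points of $Y'$ for $f_2$. Let $m_1=\max_{X'}f_1$ and $m_2=\max_{Y'}f_2$. The matrix $A$ is independent of all of these.
\begin{itemize}
\item[(a)] $\|R\|\le1/20$. By Markov's inequality this fails with probability at most $0.1$.
\item[(b)] $f_1\ge m_1-D$ on $X''$ and $f_2\ge m_2-D$ on $Y''$, where $D=C_3\epsilon\Lambda/g$ and $C_3$ is absolute. By Lemma~\ref{lem:flat} this fails with probability at most $0.2$.
\item[(c)] $\frac1{n_1}\sum_{x\in X''}A_{xy}\le\epsilon/g$ for all $y\in Y$. By Hoeffding's inequality this fails with probability at most $2^t\exp(-n_1\epsilon^2/(2g^2))\le0.1$.
\item[(d)] For every probability vector $a$ on $X$ with at most $s$ atoms, $\max_{y\in Y''}\sum_xa_xA_{xy}\ge\frac16\sqrt{u/s}$.
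\end{itemize}
For (d), round $a$ to a probability vector on its support whose entries are multiples of $1/(6s^2)$. This changes each sum by at most $1/(6s)\le\frac16\sqrt{u/s}$. There are at most $(7s^22^g)^s\le\exp(e^{4\Lambda})$ rounded vectors, because $s\le e^{2\Lambda}$. By Lemma~\ref{lem:signs}, a given one stays below $\frac13\sqrt{u/s}$ in all columns of $Y''$ with probability at most $\exp(-n_2e^{-3u})\le\exp(-e^{7\Lambda})$. So (d) fails with probability at most $0.1$.

All four events hold with probability at least $1/2$. By Fubini's theorem we can fix $X',Y',A$, and hence $\phi$, so that they hold with probability at least $1/2$ over $R$.

\emph{Step 3: the equilibrium is large.} Assume (a)--(d) and let $(\mu,\nu)$ be an equilibrium. If $\gamma\notin X'+Q_1$ and $x\in X'$, then for all $\theta$
\[
\psi(\gamma;\theta)-\psi(x;\theta)\ge\tfrac14(1-2\delta_0)-\tfrac1{10}-2\|R_1\|_\infty>0 .
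\]
So $\mu$ is supported in $X'+Q_1$. Likewise $\nu$ is supported in $Y'+Q_1$.

Suppose that $\mu$ is supported on at most $s$ points. Apply (d) to the masses of the cubes $x+Q_1$, and let the discriminator play a maximizer of $\widetilde R_2$ in the cube of the resulting column. By \eqref{eq:embed} and (b),
\[
\psi(\mu;\nu)=\max_\theta\psi(\mu;\theta)\ge\tfrac1{120}\sqrt{u/s}-m_1+m_2-D-\delta_0 .
\]
On the other hand, the generator can pick one maximizer of $\widetilde R_1$ in each cube around $X''$ and mix these uniformly. By \eqref{eq:embed}, (b) and (c),
\[
\psi(\mu;\nu)=\min_\gamma\psi(\gamma;\nu)\le\tfrac{\epsilon}{20g}-m_1+D+m_2+\delta_0 .
\]
Hence $\sqrt{u/s}\le C_4\epsilon\Lambda/g$, with $C_4$ absolute. But $\sqrt{u/s}\ge\epsilon\Lambda/(g\sqrt c)$ by the choice of $u$ and $s$. For $c<C_4^{-2}$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}: Stability of Alternating Gradient Descent}

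\noindent\textbf{Theorem~\ref{thm:stable} (restated).} \emph{Almost surely, for all relative learning rates there are $\delta,\eta_0,c,C>0$ such that $\gap(\mu_0,\nu_0)\le\delta$ and $\eta\le\eta_0$ imply $\gap(\mu_n,\nu_n)\le C(1-c\eta)^n$, for all $I$ and $J$.}

\medskip
For a configuration $z$, let
\[
K=(\phi(\gamma_i;\theta_j))_{ij},\qquad P_a=\operatorname{diag}(a)-aa^\top,\qquad W=P_a^{1/2}KP_b^{1/2}.
\]
When $a$ is positive, $P_a$ annihilates the constant vectors and is positive definite on the vectors of sum zero. Call a reduced configuration \emph{resonant} if there are a real $s\ne0$ and real vectors $(u,u')\ne0$ with
\begin{equation}\label{eq:res}
Wu'=su,\qquad W^\top u=su',\qquad u^\top(\partial W)u'=0
\end{equation}
for the derivative $\partial$ in every coordinate of every $\gamma_i$ and $\theta_j$. This notion depends on $\phi$, but not on $R$ or on the learning rates.

\begin{lemma}\label{lem:resonance}
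For all $I,J$, the resonant configurations form a $\sigma$-compact null set.
\end{lemma}

\begin{proof}
The set is a projection of a $\sigma$-compact set, so it is $\sigma$-compact. By Fubini's theorem we may fix $a$ and $b$. The symmetric matrix $\widehat W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ is an analytic function of the network parameters, which range over a connected torus. Let $q$ be the largest number of distinct eigenvalues that it attains. The analytic function $\det(\operatorname{tr}\widehat W^{i+j})_{0\le i,j<q}$ is nonzero exactly where there are $q$ distinct eigenvalues. So this happens on an open set of full measure. There the multiplicities are locally constant, and the eigenvalues and eigenprojections are locally analytic. Each eigenvalue $s$ satisfies $\partial s=v^\top(\partial\widehat W)v$ for every unit eigenvector $v$ belonging to it.

By \eqref{eq:res}, a resonant point of this open set is a critical point of a nonzero eigenvalue. Suppose these points have positive measure. Then on some ball, some analytic eigenvalue has $s\ne0$ and $\nabla s=0$ on a set of positive measure. It is therefore a constant $s_0\neq0$ on that ball. By analyticity, $\det(\widehat W-s_0\mathrm{Id})$ vanishes on the whole torus. But when $\gamma_1=\dots=\gamma_I$, the rows of $K$ coincide and $\widehat W=0$. This is a contradiction.
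\end{proof}

From now on fix $R$ such that the equilibrium is unique and its reduced configuration $z^*$ satisfies Lemma~\ref{lem:nondeg}, with $\cN$ the resonant set. This has probability one. Fix the relative learning rates. In the rest of this subsection, constants may depend on $\psi$ and on these rates, but not on $\eta$, $I$ or $J$. Let $T_\eta$ be the map \eqref{eq:gda} on configurations of size $(I^*,J^*)$.

\begin{lemma}\label{lem:reduced}
There is a norm $\|\cdot\|_*$ such that $\|T_\eta(z)-z^*\|_*\le(1-c\eta)\|z-z^*\|_*$ for all small $\eta$ and all $z$ in a neighborhood of $z^*$ that does not depend on $\eta$.
\end{lemma}

\begin{proof}
The map is smooth in $(\eta,z)$ and fixes $z^*$. Its derivative is
\[
DT_\eta(z)=\mathrm{Id}+\eta\big(L+\cO(|z-z^*|+\eta)\big),\qquad L=P\,DV(z^*).
\]
Here $P$ is positive definite and block diagonal, with blocks $\alpha_1P_a$, $(\beta_1/a_i)\mathrm{Id}$, $\alpha_2P_b$ and $(\beta_2/b_j)\mathrm{Id}$, evaluated at $z^*$. It suffices to show that all eigenvalues of $L$ have negative real part. Lyapunov's theorem then gives an inner product with $\langle v,Lv\rangle_*\le-2c\|v\|_*^2$, and the claim follows.

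As in~\cite{wc2}, write $DV(z^*)=-S+A$ with $S$ symmetric and $A$ skew-symmetric. The objective is linear in $a$ and in $b$, and each network is at a critical point of its loss. So the only nonzero blocks of $S$ are $a_i\nabla_\gamma^2\psi(\gamma_i;\nu^*)$ and $-b_j\nabla_\theta^2\psi(\mu^*;\theta_j)$. They are positive definite by Lemma~\ref{lem:nondeg}(ii). If $Lv=\lambda v$ with $v\ne0$, then
\[
(\operatorname{Re}\lambda)\,\bar v^\top P^{-1}v=-\bar v^\top Sv\le0 .
\]
Suppose $\lambda=\mathrm i\omega$ with $\omega$ real. Then $\omega\ne0$, since $L$ is invertible. Also $Sv=0$, so $v$ has only weight components $(\dot a,\dot b)$, each of sum zero. The regularizer drops out of $Lv=\mathrm i\omega v$, which reads
\begin{gather*}
\mathrm i\omega\dot a=-\alpha_1P_aK\dot b,\qquad\mathrm i\omega\dot b=\alpha_2P_bK^\top\dot a,\\
\sum_j\dot b_j\nabla_\gamma\phi(\gamma_i;\theta_j)=0\ \text{ for all }i,\qquad\sum_i\dot a_i\nabla_\theta\phi(\gamma_i;\theta_j)=0\ \text{ for all }j.
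\end{gather*}
Write $\dot a=\sqrt{\alpha_1}P_a^{1/2}u$ and $\dot b=-\mathrm i\sqrt{\alpha_2}P_b^{1/2}u'$, with $u,u'$ of sum zero. The first line becomes $Wu'=su$ and $W^\top u=su'$, with $s=\omega/\sqrt{\alpha_1\alpha_2}$. The second line gives $(\partial W)u'=0$ for generator coordinates and $(\partial W)^\top u=0$ for discriminator coordinates. These linear equations have real coefficients, so they have a nonzero real solution. Thus $z^*$ is resonant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We compare a configuration of any size with a reduced one.

\emph{Step 1: a summary of the configuration.} Let $U^*=\psi(\cdot;\nu^*)$ and let $v^*=\min U^*$ be the value of the game. By Lemma~\ref{lem:nondeg}(i)--(ii), there are $\lambda>0$ and disjoint closed balls $B_i$, centered at the $\gamma_i^*$ and of diameter at most $1$, such that
\[
\nabla^2U^*\succeq2\lambda\,\mathrm{Id}\ \text{ on the balls},\qquad U^*\ge v^*+2\lambda\ \text{ outside them}.
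\]
Let $\mu$ give positive mass to each ball. Let $\out(\mu)$ be its mass outside the balls, let $\bar\gamma_i$ be its conditional mean on $B_i$, and let $\bar a_i=\mu(B_i)/(1-\out(\mu))$. Define the residual
\[
\res(\mu)=\out(\mu)+\sum_i\int_{B_i}|\gamma-\bar\gamma_i|^2\,d\mu .
\]
By Taylor's theorem, $\bar\mu=\sum_i\bar a_i\delta_{\bar\gamma_i}$ satisfies $|\int h\,d(\mu-\bar\mu)|\le C\|h\|_{C^2}\,\res(\mu)$ for smooth $h$. Treat $\nu$ in the same way. Let $\bar z$ be the reduced configuration of $(\bar\mu,\bar\nu)$. Write $\out$ and $\res$ for the sums over both players, and let $\err=\|\bar z-z^*\|_*+\res$. With $U=\psi(\cdot;\nu)$ we obtain
\begin{equation}\label{eq:err}
\|U-U^*\|_{C^2}+|\psi(\mu;\nu)-v^*|+\gap(\mu,\nu)\le C\,\err .
\end{equation}
Conversely, $\err\to0$ uniformly as $\gap\to0$. Indeed, by compactness and uniqueness, any sequence of pairs whose gap tends to zero converges weakly to $(\mu^*,\nu^*)$, and this pair puts no mass on the boundaries of the balls.

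\emph{Step 2: the residual contracts.} Assume that $\err$ and $\eta$ are below small constants, and consider the generators' move. The weight of a generator at $\gamma$ is multiplied by $w(\gamma)=e^{-\eta\alpha_1U(\gamma)}/\int e^{-\eta\alpha_1U}d\mu$. By Jensen's inequality and \eqref{eq:err},
\[
w(\gamma)\le\exp\big(-\eta\alpha_1(U^*(\gamma)-v^*-C\,\err)\big).
\]
So $w\le e^{C\eta\,\err}$ everywhere, and $w\le e^{-\eta\alpha_1\lambda}$ outside the balls.

The map $G(\gamma)=\gamma-\eta\beta_1\nabla U(\gamma)$ is $(1-\eta\beta_1\lambda)$-Lipschitz on $B_i$, and it moves the center by at most $C\eta\,\err$. Hence it maps $B_i$ into itself. Let $\iota$ be the total new weight of the generators that enter the balls from outside. Then
\[
\out(\mu^+)+\iota\le e^{-\eta\alpha_1\lambda}\out(\mu).
\]
A second moment is smallest about the mean, so we may bound the new one about $G(\bar\gamma_i)\in B_i$:
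\[
\sum_i\int_{B_i}|\gamma-\bar\gamma_i^+|^2d\mu^+\le\iota+e^{C\eta\,\err}(1-\eta\beta_1\lambda)^2\sum_i\int_{B_i}|\gamma-\bar\gamma_i|^2d\mu .
\]
The last two displays give
\begin{equation}\label{eq:contract}
\res(\mu^+)\le(1-c\eta)\,\res(\mu),\qquad\iota\le\out(\mu)-\out(\mu^+).
\end{equation}

\emph{Step 3: the summary follows the reduced dynamics.} The masses of the balls are bounded below. So omitting the entering generators changes $(\bar a^+,\bar\gamma^+)$ by $\cO(\iota)$. Without them,
\[
\bar a_i^+\propto\bar a_i\,\E_i[e^{-\eta\alpha_1U}],\qquad\bar\gamma_i^+=\E_i[e^{-\eta\alpha_1U}G]\big/\E_i[e^{-\eta\alpha_1U}],
\]
where $\E_i$ is expectation under $\mu$ conditioned on $B_i$. On $B_i$ we have $e^{-\eta\alpha_1U}=1+\eta h_0$ and $e^{-\eta\alpha_1U}G=\gamma+\eta h_1$, with $h_0,h_1$ bounded in $C^2$ uniformly in $\eta$. So replacing $\E_i$ by evaluation at $\bar\gamma_i$ costs $\cO(\eta\,\res(\mu))$. Replacing $U$ by $\psi(\cdot;\bar\nu)$ costs $\cO(\eta\,\res(\nu))$. What remains is the generators' move of $T_\eta$ applied to $\bar z$.

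Each of the two moves of $T_\eta$ fixes $z^*$ and is Lipschitz near it, uniformly in $\eta$. In particular, $\err$ grows by at most a constant factor during the generators' move. So Steps 2 and 3 apply to the discriminators' move as well. Combining both moves with Lemma~\ref{lem:reduced} and \eqref{eq:contract}, we get, for some constant $C_5$,
\[
\|\bar z^+-z^*\|_*\le(1-c\eta)\|\bar z-z^*\|_*+C_5(\eta\,\res+\out-\out^+),\qquad\res^+\le(1-c\eta)\,\res .
\]

\emph{Step 4: a Lyapunov function.} Let
\[
\cL=\|\bar z-z^*\|_*+C_5\,\out+(1+C_5/c)\,\res .
\]
The two inequalities above give $\cL^+\le\cL-c\eta\,\err$. Also $\err\le\cL\le C\,\err$, because $\out\le\res$. Hence $\cL^+\le(1-c'\eta)\cL$ whenever $\cL$ is below a small constant. By Step 1 this is the case initially if $\gap(\mu_0,\nu_0)\le\delta$ for a suitable $\delta$. By induction it is the case in every round. The theorem now follows from \eqref{eq:err}.
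\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Sudakov, Dudley, Gaussian concentration; see~\cite{lt}]\label{lem:gauss}
Let $\xi$ be a continuous centered Gaussian process on a compact set. Let $N(s)$ be the number of balls of radius $s$, centered in the set, needed to cover it in the metric $(\E(\xi(x)-\xi(x'))^2)^{1/2}$. Then, for every $s>0$ and every point $x_0$,
\[
s\sqrt{\log N(s)}\le C\,\E\max\xi,\qquad\E\max|\xi|\le\E|\xi(x_0)|+C\int_0^\infty\sqrt{\log N(s)}\,ds .
\]
If all variances are at most $v$, then $\Pr[\max\xi>\E\max\xi+s]\le e^{-s^2/(2v)}$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $\phi_0$ be measurable with $|\phi_0|\le1/2$. Its average under Gaussian noise of standard deviation $h$ in each coordinate lies in $\cA_\rho$ whenever $\rho\le h/\sqrt{g+t}$.
\end{lemma}

\begin{proof}
The Gaussian density $n_h$ on $\R^{g+t}$ is entire, and $|n_h(x+\mathrm iy)|=n_h(x)e^{|y|^2/(2h^2)}$. So the convolution is entire, and its modulus is at most $\frac12e^{1/2}<1$ when $|y|\le h$.
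\end{proof}

\begin{lemma}\label{lem:sard}
Let $R$ be given by \eqref{eq:reg}, and let $y$ range over a smooth manifold of dimension $n$. Let $E(y)=E_0(y)+E_1(y)R\in\R^{n'}$, where $E_0$ is smooth and deterministic. Assume that $E_1(y)R$ is a linear combination of finitely many values and derivatives of $R$, with points and coefficients smooth in $y$, and that each $E_1(y)$ maps the pairs of smooth functions onto $\R^{n'}$. If $n'>n$, then $E$ almost surely has no zero. If $n'=n$ and $\cN$ is a fixed $\sigma$-compact null set, then almost surely every zero of $E$ lies outside $\cN$ and $DE$ is invertible there.
\end{lemma}

\begin{proof}
Trigonometric polynomials are dense in $C^\infty$. So every point has a neighborhood on which the images under $E_1(y)$ of some $n'$ Fourier modes form an invertible matrix $B(y)$. Countably many such neighborhoods cover the manifold. Fix one, and condition on all other Fourier coefficients of $R$. The remaining coefficients $\zeta\in\R^{n'}$ have a density, by Lemma~\ref{lem:field}. We can write $E(y)=B(y)(\zeta-H(y))$ with $H$ smooth.

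If $n'>n$, the image of $H$ is null. If $n'=n$, then $H(\cN)$ is null, and so is the set of critical values of $H$, by Sard's theorem. At a zero, $DE=-B\,DH$. So the exceptional events have conditional probability zero. They are countable unions of closed subsets of $C^\infty$, so Fubini's theorem removes the conditioning.
\end{proof}

\end{document}
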